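\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gb}{\Gamma_{\mathrm{b}}}
\newcommand{\Gp}{\Gamma_{\mathrm{p}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rms}{rms}

\title{Gradient Correlation and Trainability:\\
The Sharp Learning Rate Threshold for Non-convex Mini-batch SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep neural networks are routinely fitted by mini-batch stochastic gradient descent (SGD) with a constant learning rate, although their losses are non-convex. The convergence theorem of Qi's conjugate learning theory explains this through the gradient energy, the mean squared norm of the per-sample gradients. It bounds this energy by a decaying term plus a residual proportional to the largest change that one step causes in the loss outside its batch. That residual can be large even when the sample gradients are orthogonal or identical. Known bounds that use inner products of gradients instead require a learning rate $O(m/(nL))$, for $n$ samples, batch size $m$ and smoothness constant $L$. We show that the correct threshold is of order $\min\{1,m/\sqrt n\}/L$. Below it, the average gradient energy is $O(n/(\alpha T))$ after $T$ steps at learning rate $\alpha$, up to a residual that vanishes when the sample gradients are orthogonal or non-negatively correlated. For the squared loss with non-degenerate structure matrices, the risk of the last iterate then tends to zero geometrically. The guaranteed number of gradient evaluations improves by a factor of order $\sqrt n$. Above the threshold, we construct a model with uniformly conditioned structure matrices and non-negatively correlated gradients on which SGD stalls for $\exp(\Omega(\sqrt n))$ steps. In particular, at the learning rate $1/(2L)$ of the original theorem, orthogonality of the gradients guarantees efficient training exactly when the batch size is at least of order $\sqrt n$.
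\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient methods fit large neural networks far more reliably than non-convex optimization theory predicts. Conjugate learning theory~\cite{Qi26} approaches this question through the \textit{gradient energy} $\En$, the average squared norm of the per-sample gradients. A small full gradient may be the result of cancellation between samples. A small gradient energy, by contrast, forces small prediction errors whenever the per-sample \textit{structure matrices} are non-degenerate. Trainability therefore depends on when SGD makes $\En$ small.

\subsection{The residual term}

Let $M$ bound the absolute change in the out-of-batch risk during any one step. The main convergence theorem of~\cite{Qi26} uses the learning rate $1/(2L)$. Its proof gives, for batch size one,
\begin{equation}\label{eq:qi}
\frac1T\sum_{k<T}\E\,\En(\theta_k)\le \frac{4Ln\,\R(\theta_0)}{T}+4L(n-1)M,
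\end{equation}
where $\R$ is the empirical risk. For larger batches it bounds the squared batch gradient.

The number $M$ is called the gradient correlation factor, and it is argued in~\cite{Qi26} that nearly orthogonal gradients make it small. However, $M$ is a difference of loss values, so it also contains the second-order effect of the step, and it counts helpful changes as harmful. If all losses equal $\frac L2\|\theta\|^2$, the residual in~\eqref{eq:qi} is $\frac32(n-1)\En(\theta_0)$, although SGD converges geometrically. The theorem leaves open whether the correlation of the gradients themselves controls training.

\subsection{The learning rate barrier}

Bounds in terms of inner products of gradients exist, but for much smaller steps. Under bounded \textit{gradient confusion}, Sankararaman et al.~\cite{San20} prove convergence of single-sample SGD for $\alpha<2/(nL)$. With the batch identity of Hermant et al.~\cite{Her24}, the same argument reaches $\alpha<2m/(nL)$. To our knowledge this is the best range known for general non-convex losses. It covers the learning rate $1/(2L)$ only if each batch holds more than a quarter of the data.

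\subsection{Toward a sharp theory}

The usual analysis charges the full second-order Taylor term for the sampling noise. We show that this worst case cannot persist if the correlation condition holds in a small ball around the iterate. There are three steps.
\begin{enumerate}
\item \textbf{Stable noise}: The difference between the batch gradient and the full gradient hardly changes during a step, even though the step depends on the batch.
\item \textbf{Comparison paths}: We apply the correlation condition away from the SGD segment. We use either a gradient flow run backwards from the new iterate, or the parallelogram spanned by two independent batch gradients.
\item \textbf{A modified risk}: On the parallelogram, the leading noise terms telescope, and a small correction to the risk absorbs them.
\end{enumerate}
The effect is to replace the noise term $(\alpha L/m)\En$ of the usual analysis by $(\alpha L/m)^2\En$.

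\subsection{Main contributions}

\begin{enumerate}
\item We replace $M$ by either of two first-order correlation factors, and prove convergence of the gradient energy for every batch size $m<n$ and all learning rates up to a constant multiple of $\min\{1,m/\sqrt n\}/L$. For the first-order part of $M$ itself, the range includes $\alpha=1/(2L)$ as soon as $m\ge100\sqrt n$. (Theorem~\ref{thm:main})
\item We deduce geometric convergence of the last iterate. For non-negatively correlated gradients, we also show that plain SGD has the complexity of variance-reduced methods. (Corollaries~\ref{cor:risk} and~\ref{cor:variance})
\item We prove that the restriction $\alpha L=O(m/\sqrt n)$ and the rate $n/(\alpha T)$ are both optimal up to absolute constants. (Theorem~\ref{thm:lower} and Proposition~\ref{prop:rate})
\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:pre} fixes notation and states two lemmas. Section~\ref{sec:framework} defines the correlation factors. Section~\ref{sec:train} contains the upper and lower bounds. Section~\ref{sec:related} discusses earlier work and the origins of the proof ideas. The proofs are in the Appendix.

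\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

\begin{itemize}
\item The data are $(x_i,y_i)$, $i\in[n]$, and the model is $f_\theta$, with $\theta\in\mathbb R^d$. The loss of sample $i$ is $\R_i(\theta)=d_\Phi(y_i,f_\theta(x_i))$, where $d_\Phi(y,t)=\Phi(y)+\Phi^*(t)-\ip yt$ is a Fenchel--Young loss~\cite{Blo20}.
\item For $B\subseteq[n]$ let $\R_B=|B|^{-1}\sum_{i\in B}\R_i$ and $B^c=[n]\setminus B$. The empirical risk and the gradient energy are
\[
\R=\R_{[n]},\qquad \En=\frac1n\sum_{i=1}^n\|\nabla\R_i\|^2 .
\]
\item As in~\cite{Qi26}, the structure matrix is $A_x=\nabla_\theta f_\theta(x)\nabla_\theta f_\theta(x)^\top$, and the standardized risk is $\R^\circ=\frac1n\sum_i\|\nabla\Phi^*(f_\theta(x_i))-y_i\|^2$.
\item A \textit{batch} is a subset of $[n]$ of size $m$, where $1\le m<n$. Starting from a fixed $\theta_0$, SGD draws independent uniform batches $B_k$ and sets
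\[
\theta_{k+1}=\theta_k-\alpha\nabla\R_{B_k}(\theta_k).
\]
Its transition operator is $PV(\theta)=\E_BV(\theta-\alpha\nabla\R_B(\theta))$.
\item Norms are Euclidean. For a random vector $X$ we write $\rms(X)=(\E\|X\|^2)^{1/2}$.
\end{itemize}

The following assumption is in force throughout. No convexity in $\theta$ is assumed.

\begin{assumption}\label{ass}
Each $\R_i$ is non-negative and has an $L$-Lipschitz gradient.
\end{assumption}

\subsection{Supporting lemmas}

The first lemma is elementary; compare~\cite[Proposition 1]{Her24}.

\begin{lemma}[Batch Identities]\label{lem:batch}
At every point, a uniform batch $B$ satisfies
\[
\E\ip{\nabla\R_B}{\nabla\R_{B^c}}=\frac{n\|\nabla\R\|^2-\En}{n-1},\qquad
\E\|\nabla\R_B\|^2=\frac{n-m}{m(n-1)}\En+\frac{n(m-1)}{m(n-1)}\|\nabla\R\|^2 .
\]
\end{lemma}

The second is an analogue of the second-moment stability bound of Feldman and Vondr\'ak~\cite{FV18}, for vectors and for sampling without replacement. Given a uniform batch $B$, draw $I\in B$ and $J\in B^c$ uniformly and independently. Let $B^{IJ}$ be $B$ with $I$ replaced by $J$.

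\begin{lemma}[Stability of the Sampling Noise]\label{lem:stab}
Fix $\theta$ and put
\[
\delta_B(z)=[\nabla\R_B(z)-\nabla\R(z)]-[\nabla\R_B(\theta)-\nabla\R(\theta)].
\]
For every assignment of a point $z_B$ to each batch $B$,
\[
\rms(\delta_B(z_B))\le 2L\rms(z_B-z_{B^{IJ}})+\frac{2L}{\sqrt m}\rms(z_B-\theta).
\]
Moreover, $\rms\bigl(\nabla\R_B(\theta)-\nabla\R_{B^{IJ}}(\theta)\bigr)\le2\sqrt{\En(\theta)}/m$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Gradient correlation framework}
\label{sec:framework}

This section first records what the finite-step factor $M$ gives, and then introduces its first-order replacements.

\subsection{The finite-step factor}

\begin{proposition}[Finite-Step Bound]\label{prop:M}
Let $0<\alpha<2/L$ and $\bar M=\frac1T\sum_{k<T}\E[\R_{B_k^c}(\theta_{k+1})-\R_{B_k^c}(\theta_k)]$. Then
\[
\frac{n-m}{m(n-1)T}\sum_{k<T}\E\,\En(\theta_k)
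\le\frac1T\sum_{k<T}\E\|\nabla\R_{B_k}(\theta_k)\|^2
\le\frac{n\R(\theta_0)/T+(n-m)\bar M}{m\alpha(1-\alpha L/2)} .
\]
\end{proposition}

The proof, in Appendix~\ref{app:M}, is the argument of~\cite{Qi26} with tighter bookkeeping. Since $\bar M\le M$, the proposition contains the theorem of~\cite{Qi26}, with $8/3$ in place of $4$. It still requires information about the effect of the steps on the risk, which is what one would like to predict.

\subsection{Key quantities for analysis}

Let $\N(\theta)$ be the closed ball with centre $\theta$ and radius $3\alpha\max_B\|\nabla\R_B(\theta)\|$, that is, three times the longest possible step.

\begin{definition}[First-Order Correlation Factors]
The \textit{batch factor} and the \textit{pairwise factor} at $\theta$ are
\begin{align*}
\Gb(\theta)&=\max_{z\in\N(\theta)}\ \max_{|B|=m}\ \bigl|\ip{\nabla\R_B(z)}{\nabla\R_{B^c}(z)}\bigr|,\\
\Gp(\theta)&=\max_{z\in\N(\theta)}\ \max_{i,j}\ \bigl(-\ip{\nabla\R_i(z)}{\nabla\R_j(z)}\bigr)_+ .
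\end{align*}
\end{definition}

The batch factor is the first-order counterpart of $M/\alpha$, because
\[
\R_{B^c}(z-\alpha\nabla\R_B(z))-\R_{B^c}(z)=-\alpha\ip{\nabla\R_B(z)}{\nabla\R_{B^c}(z)}+O(\alpha^2).
\]
It vanishes when batch and out-of-batch gradients are orthogonal.

The pairwise factor is a local version of gradient confusion~\cite{San20}. It ignores positive correlation, and it can sometimes be evaluated before training. For example, take a two-layer network $\sum_rc_r\varphi(\ip{w_r}{x})$ of any width, with fixed output weights and a non-decreasing activation with bounded $\varphi',\varphi''$. Use the logistic loss and labels $y_i=\pm1$ with $y_iy_j\ip{x_i}{x_j}\ge0$, as for the orthogonally separable data of~\cite{PL21}. Then $\ip{\nabla\R_i}{\nabla\R_j}$ is a non-negative multiple of $y_iy_j\ip{x_i}{x_j}$, so $\Gp\equiv0$.

For either factor $\Gamma$, Lemma~\ref{lem:batch} gives
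\begin{equation}\label{eq:growth}
\En\le n\|\nabla\R\|^2+(n-1)\Gamma,\qquad
\E\|\nabla\R_B\|^2\le\frac nm\bigl(\|\nabla\R\|^2+\Gamma\bigr).
\end{equation}
Inserting the second inequality into the descent lemma yields the known range $\alpha<2m/(nL)$.

\section{Trainability under gradient correlation}
\label{sec:train}

Subsection~\ref{sub:energy} states the convergence theorem, Subsection~\ref{sub:risk} derives its consequences, and Subsection~\ref{sub:limits} shows that it is sharp.

\subsection{Decay of the gradient energy under SGD}
\label{sub:energy}

\begin{theorem}[SGD Convergence up to the Square-Root Threshold]\label{thm:main}
Suppose that
\[
0<\alpha L\le\frac{m}{200\sqrt n},
\]
and consider either of the following cases:
\begin{enumerate}
\item[(a)] $\alpha L\le1/2$, with $\Gamma=\Gb$ and $C=50$;
\item[(b)] $\alpha L\le1/200$, with $\Gamma=\Gp$ and $C=5$.
\end{enumerate}
Then there is a function $V$ with $\R\le V\le\frac54\R$ such that, at every point,
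\begin{equation}\label{eq:drift}
PV\le V-\frac\alpha4\Bigl(\frac{\En}{n}-C\,\Gamma\Bigr).
\end{equation}
Consequently, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{k<T}\E\,\En(\theta_k)\le\frac{5n\,\R(\theta_0)}{\alpha T}+\frac{Cn}{T}\sum_{k<T}\E\,\Gamma(\theta_k).
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

At $\alpha=1/(2L)$ and $m\ge100\sqrt n$, case (a) has the same order of decay as~\eqref{eq:qi}. Its residual contains only inner products of gradients, with no contribution from curvature, and it is a time average rather than a maximum. In case (b), positive correlation costs nothing. We do not claim that this residual is always the smaller one. Proposition~\ref{prop:M} holds at the same time, so one may use whichever bound is better.

For $m\le\sqrt n$ and $\alpha=m/(200L\sqrt n)$, the first term of~\eqref{eq:main} falls to $\varepsilon^2$ after $O(m+n^{3/2}L\R(\theta_0)/\varepsilon^2)$ gradient evaluations. The known range gives $n^2$ in place of $n^{3/2}$.

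\subsection{Achievable empirical risk}
\label{sub:risk}

\begin{corollary}[Risk of the Last Iterate]\label{cor:risk}
In the setting of Theorem~\ref{thm:main}, suppose that $\lambda_{\min}(A_{x_i})\ge\lambda>0$ for every $i$ at every possible iterate. Then $\frac\lambda T\sum_{k<T}\E\,\R^\circ(\theta_k)$ is at most the right-hand side of~\eqref{eq:main}. If also $\R\le c_\Phi\R^\circ$ at these points, then with $\mu=\lambda/c_\Phi$,
\[
\E\,\R(\theta_T)\le\frac54\exp\Bigl(-\frac{\alpha\mu T}{5n}\Bigr)\R(\theta_0)+\frac{5Cn}{4\mu}\max_{k<T}\E\,\Gamma(\theta_k).
\]
\end{corollary}

For the squared loss, $c_\Phi=1/2$. When $\Gamma=0$, the last iterate reaches risk $\varepsilon\R(\theta_0)$ with $O(n^{3/2}(L/\mu)\log(2/\varepsilon))$ gradient evaluations. The linear rate of~\cite{San20} gives $O(n^2(L/\mu)\log(2/\varepsilon))$.

Case (b) also has a form that does not involve $n$.

\begin{corollary}[Squared Noise Term]\label{cor:variance}
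Let $\alpha L\le1/200$, with no condition relating $\alpha$ to $m$ and $n$. Suppose that $\En-\|\nabla\R\|^2\le\sigma^2$ everywhere. Then
\[
\frac1T\sum_{k<T}\E\|\nabla\R(\theta_k)\|^2\le\frac{5\R(\theta_0)}{\alpha T}+3072\Bigl(\frac{\alpha L\sigma}{m}\Bigr)^2+\frac3T\sum_{k<T}\E\,\Gp(\theta_k).
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. If $\Gp=O(\varepsilon^2)$, single-sample SGD thus finds an $O(\varepsilon)$-stationary point in $O(L\R(\theta_0)(\varepsilon^{-2}+\sigma\varepsilon^{-3}))$ steps. The general guarantee for SGD has order $\varepsilon^{-4}$~\cite{GL13}, and the order $\varepsilon^{-3}$ is usually obtained by variance reduction~\cite{Fang18}.

\subsection{Fundamental limits: the threshold and the rate}
\label{sub:limits}

\begin{theorem}[Failure above the Threshold]\label{thm:lower}
There are absolute constants $C_0\ge2$ and $C_1$ with the following property. Let $C_0m/\sqrt n\le\alpha L\le2$ and $\rho=m/(\alpha\sqrt n)$. There exist a Fenchel--Young loss, a scalar-output model with $n+1$ parameters, and a point $\theta_0$ with $\R(\theta_0)\le5/2$, such that:
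\begin{enumerate}
\item Assumption~\ref{ass} holds and $\min\R=0$. At every point, for all $i,j$,
\[
0\le\ip{\nabla\R_i}{\nabla\R_j}\le C_1\rho,\qquad \rho/C_1\le A_{x_i}\le C_1\rho .
\]
\item With probability at least $1-3e^{-\sqrt n/64}$, for all $k\le e^{\sqrt n/32}$, the sample gradients are pairwise orthogonal throughout $\N(\theta_k)$, and yet
\[
\R(\theta_k)\ge2,\qquad \En(\theta_k)\ge\rho/C_1 .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Near the trajectory, the model outputs are the coordinates of an inversion in a sphere. Their gradients are orthogonal but turn as the parameters move. Each straight step therefore raises the other losses slightly, and the total increase cancels the gain on the batch.

For this model and $T=\lfloor e^{\sqrt n/32}\rfloor$, the left-hand side of~\eqref{eq:main} is of order $\rho$ for large $n$. The right-hand side is $\rho\,e^{-\Omega(\sqrt n)}$ for both factors. So~\eqref{eq:main} fails above the threshold, even if its constants are replaced by polynomials in $n$. For $\alpha L\ge2$, SGD already fails on identical losses $\frac L2\|\theta\|^2$, for which $\Gp\equiv0$. Two conclusions follow.
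\begin{itemize}
\item For the pairwise factor, the largest admissible learning rate is $\Theta(\min\{1,m/\sqrt n\}/L)$.
\item For the batch factor at $\alpha=1/(2L)$, the smallest admissible batch size is $\Theta(\sqrt n)$. In particular, orthogonal gradients do not make the residual in~\eqref{eq:qi} small.
\end{itemize}

The decaying term in~\eqref{eq:main} is also optimal once $T\ge n/(\alpha L)$.

\begin{proposition}[Optimality of the Rate]\label{prop:rate}
For all $\alpha,m,n,T$ and $R_0>0$ there is an instance satisfying Assumption~\ref{ass} with $\Gb\equiv\Gp\equiv0$, $\R(\theta_0)=R_0$, and
$\E\,\En(\theta_k)\ge R_0/(1/L+4\alpha T/n)$ for all $k\le T$.
\end{proposition}

The proof is given in Appendix~\ref{app:rate}.

\section{Related work}
\label{sec:related}

\subsection{Trainability}

\subsubsection{Conjugate learning theory}

The gradient energy, the factor $M$ and the comparison with the risk through the structure matrix are taken from Qi~\cite{Qi26}. A sequel~\cite{Qi26b} extends the gradient energy analysis to generalized notions of smoothness and convexity. We keep ordinary smoothness and determine how large a step first-order correlation can justify.

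\subsubsection{Growth and correlation conditions}

Constant-step SGD has been analysed under strong growth~\cite{SL13,VBS19}, gradient diversity~\cite{Yin18} and expected smoothness~\cite{KR23}. The closest results to ours are the two convergence theorems of~\cite{San20} and the link between average correlation and strong growth in~\cite{Her24}. These use correlation through a second-moment bound such as~\eqref{eq:growth}, which is needed only at the iterates. Our larger range uses the correlation condition within three steps of each iterate. It also uses a two-sided Lipschitz bound on the gradients, whereas an upper bound on curvature suffices in~\cite{Qi26,San20} and in Proposition~\ref{prop:M}.

\subsubsection{Large steps under additional structure}

For convex interpolating losses, every learning rate below $2/L$ works, and the last iterate converges at a nearly optimal rate~\cite{Att25,SK26}. Steps of order $1/L$ are also possible locally under an aiming condition~\cite{Liu23}. Theorem~\ref{thm:lower} shows that interpolation, well-conditioned structure matrices and non-negative correlation together cannot replace such assumptions. Rates of variance-reduced order have recently been derived through stability for a different algorithm, minibatch-prox~\cite{Prox26}.

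\subsection{Proof techniques}

Lemma~\ref{lem:stab} adapts the idea of~\cite{FV18} of replacing two samples at once. The backward flow in case (a) is modelled on the Hopf--Lax formula~\cite[Section 3.3]{Evans}. In case (b), the modified risk approximates an average of Moreau envelopes, which were used as potentials in~\cite{DD19}. It also resembles the modified loss of backward error analysis~\cite{Smith21}. The bound on the drift of the gradient adapts the classical estimate for the gradient of a non-negative smooth function~\cite{Gla63}. All of these steps are proved below.

\section{Conclusion}

First-order gradient correlation controls non-convex mini-batch SGD up to a learning rate of order $\min\{1,m/\sqrt n\}/L$, and the factor $m/\sqrt n$ cannot be improved. The admissible learning rate thus grows linearly with the batch size and reaches order $1/L$ at batches of order $\sqrt n$.

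The work has some limitations. The constants are not optimized, so the gain over $2m/(nL)$ appears only for large $n$. We do not know whether the cap $1/200$ in case (b) can be raised to $1/2$. We do not prove that the correlation factors are small for general deep networks, and the model in Theorem~\ref{thm:lower} is an explicit construction rather than a standard architecture.

\appendix
\section{Appendix}

Dividing the losses by $L$ and multiplying $\alpha$ by $L$ changes neither the iterates nor the balls $\N(\theta)$. We therefore take $L=1$ in Appendices~\ref{app:lemmas}--\ref{app:cor}. Then
\[
|\R_B(z+h)-\R_B(z)-\ip{\nabla\R_B(z)}{h}|\le\tfrac12\|h\|^2 .
\]
Taking $h=-\nabla\R_B(z)$ and using non-negativity gives $\|\nabla\R_B\|^2\le2\R_B$.

\subsection{Proofs of Lemmas~\ref{lem:batch} and~\ref{lem:stab}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
The average of $\ip{\nabla\R_i}{\nabla\R_j}$ over pairs $i\ne j$ is $c=(n\|\nabla\R\|^2-\En)/(n-1)$. By symmetry, the first expectation equals $c$ and the second equals $\frac1m\En+\frac{m-1}{m}c$.
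\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The last claim holds because the difference equals $(\nabla\R_I(\theta)-\nabla\R_J(\theta))/m$, and each of $I,J$ is uniform on $[n]$.

Put $\gamma=\rms(z_B-z_{B^{IJ}})$, $r=\rms(z_B-\theta)$, and
\[
h_{ij}(z)=\nabla\R_i(z)-\nabla\R_j(z)-\nabla\R_i(\theta)+\nabla\R_j(\theta).
\]
This map is $2$-Lipschitz and vanishes at $\theta$, and $h_{ji}=-h_{ij}$. Since $\nabla\R_B-\nabla\R=\frac{n-m}n(\nabla\R_B-\nabla\R_{B^c})$,
\[
\delta_B(z_B)=\frac{n-m}{n}\,\E[h_{IJ}(z_B)\mid B].
\]
Let $Y=\frac12\bigl(h_{IJ}(z_B)+h_{IJ}(z_{B^{IJ}})\bigr)$. Then $\rms(h_{IJ}(z_B)-Y)\le\gamma$. As $B^{IJ}$ is uniform, $\rms(Y)\le2r$.

Given $B$, draw an independent copy $(I',J')$ of $(I,J)$ and define $Y'$ from it. Then $\rms(\E[Y\mid B])^2=\E\ip Y{Y'}$. Let $O$ be the event that $I=I'$ or $J=J'$. Conditionally on $(B,I,J)$, or on $(B,I',J')$, its probability is at most $\frac1m+\frac1{n-m}=\frac n{m(n-m)}$. Hence
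\[
\E[\ip Y{Y'};O]\le\tfrac12\E[\|Y\|^2+\|Y'\|^2;O]\le\frac{4r^2n}{m(n-m)} .
\]

On $O^c$ define $\pi(B,I,J,I',J')=(B^{IJ},J,I,I',J')$, and define $\pi'$ in the same way from the primed pair. These are commuting involutions of $O^c$ that preserve the uniform measure. They satisfy $Y\circ\pi=-Y$ and $Y'\circ\pi'=-Y'$. Expanding, and changing variables by $\pi$, $\pi'$ or $\pi\pi'$, gives
\[
4\,\E[\ip Y{Y'};O^c]=\E[\ip{Y-Y\circ\pi'}{Y'-Y'\circ\pi};O^c].
\]
With $X=\|z_B-z_{B^{I'J'}}\|$ we have $\|Y-Y\circ\pi'\|\le X+X\circ\pi$. So $\E[\|Y-Y\circ\pi'\|^2;O^c]\le4\gamma^2$, and the same holds for the other factor. By Cauchy--Schwarz, $\E[\ip Y{Y'};O^c]\le\gamma^2$. Altogether,
\[
\rms(\delta_B(z_B))\le\frac{n-m}n\Bigl(2\gamma+2r\sqrt{\frac n{m(n-m)}}\Bigr)\le2\gamma+\frac{2r}{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:M}}
\label{app:M}

\begin{proof}
Step $k$ lowers $\R_{B_k}$ by at least $\alpha(1-\alpha/2)\|\nabla\R_{B_k}(\theta_k)\|^2$. Use $n\R=m\R_{B_k}+(n-m)\R_{B_k^c}$, take expectations, and sum over $k<T$. Since $\R(\theta_T)\ge0$, the second inequality follows. The first follows from Lemma~\ref{lem:batch}.
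\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $\theta$. Write $G=\nabla\R(\theta)$, $a=\|G\|$, $g=\nabla\R_B(\theta)$, and $\epsilon=\alpha\sqrt n/m\le1/200$. Functions written without an argument are evaluated at $\theta$. In each case we find $V$ with $\R\le V\le\frac54\R$ and
\begin{equation}\label{eq:goal}
PV\le V-\frac\alpha4\bigl(a^2-(C-1)\Gamma\bigr).
\end{equation}
By~\eqref{eq:growth}, $a^2\ge\En/n-\Gamma$, so~\eqref{eq:goal} implies~\eqref{eq:drift}. Summing~\eqref{eq:drift} along the iterates gives~\eqref{eq:main}.

\begin{proof}[Proof in case (a)]
We take $V=\R$. Put $\beta=m/n$, $b^2=a^2+\Gamma$ and $\xi=g-G$. Since $\nabla\R=\beta\nabla\R_B+(1-\beta)\nabla\R_{B^c}$,
\begin{equation}\label{eq:split}
\bigl|\ip{\nabla\R(z)}{\nabla\R_B(z)}-\beta\|\nabla\R_B(z)\|^2\bigr|\le\Gamma
\qquad\text{for all } z\in\N(\theta)\text{ and all }B.
\end{equation}
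Averaging at $z=\theta$, and using~\eqref{eq:growth}, gives
\begin{equation}\label{eq:moments}
\beta\,\E\|g\|^2\le b^2,\qquad (1-\beta)a^2-\Gamma\le\beta\,\E\|\xi\|^2\le b^2,\qquad \En\le nb^2 .
\end{equation}
If $\beta\ge1/3$, smoothness gives $P\R\le\R-\alpha a^2+\frac32\alpha^2b^2\le\R-\frac\alpha4(a^2-3\Gamma)$, which suffices. Assume from now on that $\beta<1/3$.

\smallskip\noindent\textbf{Step 1: a backward flow.}
For $t\in[0,\alpha]$ let $z_t$ solve $\dot z_t=-\nabla\R(z_t)-\xi$ with terminal value $z_\alpha=\theta-\alpha g$. With $G_t=\nabla\R(z_t)$,
\begin{equation}\label{eq:flow}
z_t=\theta-tg+\int_t^\alpha(G_\tau-G)\,d\tau .
\end{equation}
The number $S=\max_t\|z_t-\theta\|$ therefore satisfies $S\le\alpha\max\{\|g\|,S\}$. As $\alpha<1$, we get $S\le\alpha\|g\|$, and in particular $z_t\in\N(\theta)$. Subtracting~\eqref{eq:flow} for two batches with gradients $g,\tilde g$ shows in the same way that their paths differ by at most $\alpha\|g-\tilde g\|$.

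Let $u=z_0-\theta$, so that $u+\alpha G=\int_0^\alpha G_t\,dt$. By smoothness and $\alpha\le1$,
\[
\R(z_0)\le\R+\ip Gu+\frac{\|u\|^2}{2\alpha}
=\R-\frac\alpha2a^2+\frac{\|u+\alpha G\|^2}{2\alpha}
\le\R-\frac\alpha2a^2+\frac12\int_0^\alpha\|G_t\|^2dt .
\]
Also $\R(z_\alpha)=\R(z_0)-\int_0^\alpha(\|G_t\|^2+\ip{G_t}\xi)\,dt$. Hence
\begin{equation}\label{eq:hopf}
P\R\le\R-\frac\alpha2a^2-\int_0^\alpha\E\ip{G_t}{\xi}\,dt .
\end{equation}

\noindent\textbf{Step 2: the noise term.}
Fix $t$. Let $\delta=\delta_B(z_t)$ and $H=\nabla\R_B(z_t)-G_t=\xi+\delta$. Lemma~\ref{lem:stab}, Step 1 and~\eqref{eq:moments} give
\[
\rms(\delta)\le\frac{4\alpha\sqrt\En}{m}+\frac{2\alpha\rms(g)}{\sqrt m}\le6\epsilon b .
\]
Since $12\sqrt\beta\le7$, it follows that
\begin{equation}\label{eq:H}
\beta\,\E\|H\|^2\ge\beta\,\E\|\xi\|^2-2\beta\rms(\xi)\rms(\delta)\ge(1-\beta)a^2-\Gamma-7\epsilon b^2 .
\end{equation}
The first identity of Lemma~\ref{lem:batch} gives $\|\nabla\R(z)\|^2\le\En(z)/n+\Gamma$ for every $z\in\N(\theta)$. The function $\sqrt{\En}$ is $1$-Lipschitz, so
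$\rms(\sqrt{\En(z_t)/n})\le b+\alpha\rms(g)/\sqrt n\le(1+\epsilon)b$. Thus
\begin{equation}\label{eq:Gt}
\E\|G_t\|^2\le a^2+2\Gamma+3\epsilon b^2\le\tfrac94b^2 .
\end{equation}
At $z_t$, inequality~\eqref{eq:split} gives $\ip{G_t}{G_t+H}\ge\beta\|G_t+H\|^2-\Gamma$. Expanding and using~\eqref{eq:H} and~\eqref{eq:Gt},
\[
(1-2\beta)\,\E\ip{G_t}H\ge\beta\,\E\|H\|^2-(1-\beta)\,\E\|G_t\|^2-\Gamma\ge-4\Gamma-10\epsilon b^2 .
\]
Now $1-2\beta\ge1/3$ and $|\E\ip{G_t}\delta|\le9\epsilon b^2$. Therefore
\[
\E\ip{G_t}\xi\ge-12\Gamma-39\epsilon b^2\ge-12\Gamma-\tfrac14b^2 .
\]
Substituting into~\eqref{eq:hopf} gives $P\R\le\R-\frac\alpha4(a^2-49\Gamma)$, which is~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof in case (b)]
Let $B'$ be a uniform batch independent of $B$. Put $g'=\nabla\R_{B'}(\theta)$ and
\[
p(t,t')=\theta-tg-t'g'\qquad(0\le t,t'\le\alpha).
\]
At any point of $\N(\theta)$, any two averages of sample gradients have inner product at least $-\Gamma$. Define
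\[
\nu=\frac{\alpha\sqrt\En}m,\qquad
\omega=\max_{t,t'}\rms\bigl(\nabla\R(p(t,t'))-G\bigr),\qquad
D=\omega+8\nu+4\alpha a .
\]
Lemma~\ref{lem:batch} gives $\rms(g)\le a+\sqrt{\En/m}$. Apply Lemma~\ref{lem:stab} conditionally on $B'$, and then the triangle inequality for $\rms$. This gives
\[
\rms\bigl(\delta_B(p(t,t'))\bigr)\le4\nu+\frac{4\alpha\rms(g)}{\sqrt m}\le8\nu+4\alpha a .
\]
The same holds for $B'$. Hence, for all $t,t'$ and $p=p(t,t')$,
\begin{equation}\label{eq:D}
\rms(\nabla\R(p)-G)\le D,\quad \rms(\nabla\R_B(p)-g)\le D,\quad \rms(\nabla\R_{B'}(p)-g')\le D .
\end{equation}
In particular $\eta=\nabla\R_{B'}(p(\alpha,0))-g'$ has $\rms(\eta)\le D$. Note that $p(\alpha,0)$ is the next iterate.

\smallskip\noindent\textbf{Step 1: a modified risk.}
In this step $t,t'$ are uniform on $[0,\alpha]$, independent of each other and of the batches. Define
\[
W(z)=\E_{B',t'}\Bigl[\R_{B'}\bigl(z-t'\nabla\R_{B'}(z)\bigr)+\frac{t'}2\|\nabla\R_{B'}(z)\|^2\Bigr].
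\]
By smoothness, the bracket lies between $\R_{B'}(z)-t'\|\nabla\R_{B'}(z)\|^2$ and $\R_{B'}(z)$. Since $\|\nabla\R_{B'}\|^2\le2\R_{B'}$,
\begin{equation}\label{eq:W}
(1-\alpha)\R\le W\le\R\quad\text{everywhere.}
\end{equation}
By definition, $PW=\E[\R_{B'}(p(\alpha,t')-t'\eta)+\frac{t'}2\|g'+\eta\|^2]$. Smoothness and~\eqref{eq:D} give
\begin{align*}
PW&\le\E\Bigl[\R_{B'}(p(\alpha,t'))+\frac{t'}2\|g'\|^2-t'\ip{\nabla\R_{B'}(p(\alpha,t'))-g'}{\eta}+\frac{t'+t'^2}2\|\eta\|^2\Bigr]\\
&\le W+\E\bigl[\R_{B'}(p(\alpha,t'))-\R_{B'}(p(0,t'))\bigr]+\alpha D^2 .
\end{align*}
Let $h=\nabla\R_B(p(t,t'))$ and $h'=\nabla\R_{B'}(p(t,t'))$. By integration in $t$, the last expectation equals $-\alpha\,\E\ip{h'}g$. Exchanging $(B,t)$ with $(B',t')$ leaves $p(t,t')$ unchanged, so $\E\ip{h'}g=\E\ip h{g'}$. Moreover,
\[
\ip{h'}g+\ip h{g'}=\ip g{g'}+\ip h{h'}-\ip{h-g}{h'-g'},
\]
and the right-hand side has expectation at least $a^2-\Gamma-D^2$. Hence
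\begin{equation}\label{eq:PW}
PW\le W-\frac\alpha2a^2+\frac\alpha2\Gamma+\frac{3\alpha}2D^2 .
\end{equation}

\noindent\textbf{Step 2: a large drift forces a decrease of the risk.}
Let $Q=\R-P^2\R$. We claim that
\begin{equation}\label{eq:claim}
\tfrac32D^2\le24Q+48\alpha\Gamma+768\nu^2+3264\alpha^2a^2 .
\end{equation}
Here $t,t'$ are deterministic. Consider a random point $z=p(t,t')+u$ that lies in $\N(\theta)$ and has $\rms(u)\le D/2$. We have
\[
\ip{\nabla\R(z)}{g}=\ip{\nabla\R(z)}{\nabla\R_B(z)}-\ip{\nabla\R(z)}{\nabla\R_B(z)-g}.
\]
By~\eqref{eq:D} and the Lipschitz property,
\begin{equation}\label{eq:kappa}
\E\ip{\nabla\R(z)}{g}\ge-\kappa,\qquad\text{where }\kappa=\Gamma+\tfrac32D\bigl(a+\tfrac32D\bigr).
\end{equation}
The same holds with $g'$ in place of $g$.

Fix $t,t'$. Put $v=tg+t'g'$, $q=\nabla\R(\theta-v)-G$ and $\Delta(z)=\R(z)-\R(z-v)$. The gradient of $\Delta$ is $2$-Lipschitz and equals $-q$ at $\theta$. Therefore
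\begin{equation}\label{eq:glaeser}
\tfrac14\|q\|^2\le\Delta(\theta)-\Delta(\theta+q/2).
\end{equation}
We have $\rms(q/2)\le D/2$ and $\|q/2\|\le\|v\|/2\le\alpha\max_B\|\nabla\R_B(\theta)\|$. So the points $p(\tau t,\tau t')+q/2$, for $0\le\tau\le1$, lie in $\N(\theta)$, and~\eqref{eq:kappa} gives
\[
\E\,\Delta(\theta+q/2)=\int_0^1\E\ip{\nabla\R(p(\tau t,\tau t')+q/2)}{tg+t'g'}\,d\tau\ge-(t+t')\kappa .
\]
Applying~\eqref{eq:kappa} with $u=0$ on the segment from $p(t,t')$ to $p(\alpha,\alpha)$ gives
\[
\E\,\Delta(\theta)\le\R-\E\,\R(p(\alpha,\alpha))+(2\alpha-t-t')\kappa .
\]
Two SGD steps with batches $B,B'$ end at $p(\alpha,\alpha)-\alpha\eta$. By smoothness and~\eqref{eq:D},
\[
P^2\R\le\E\,\R(p(\alpha,\alpha))+\alpha(a+D)D+\tfrac12\alpha^2D^2 .
\]
Insert the last three bounds into~\eqref{eq:glaeser} and maximize over $t,t'$. The result is
\[
\tfrac14\omega^2\le Q+2\alpha\Gamma+4\alpha aD+6\alpha D^2 .
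\]
Since $D^2\le2\omega^2+256\nu^2+64\alpha^2a^2$, we obtain
\[
D^2\le8Q+16\alpha\Gamma+32\alpha aD+48\alpha D^2+256\nu^2+64\alpha^2a^2 .
\]
Now use $48\alpha\le\frac14$ and $32\alpha aD\le\frac14D^2+1024\alpha^2a^2$. Moving $\frac12D^2$ to the left and multiplying by $3$ proves~\eqref{eq:claim}.

\smallskip\noindent\textbf{Step 3: the potential.}
Set $V=W+24\alpha(\R+P\R)$. Smoothness gives $0\le P\R\le\R+\frac{\alpha^2}2\E\|g\|^2\le(1+\alpha^2)\R$. With~\eqref{eq:W} and $\alpha\le1/200$, this gives $\R\le V\le\frac54\R$.

Since $PV-V=PW-W-24\alpha Q$, the terms in $Q$ cancel when we combine~\eqref{eq:PW} and~\eqref{eq:claim}. Using $3264\alpha^2\le\frac1{10}$ and $48\alpha\le\frac14$, we get
\begin{equation}\label{eq:squared}
PV\le V-\frac25\alpha a^2+\frac34\alpha\Gamma+768\,\alpha\Bigl(\frac\alpha m\Bigr)^2\En .
\end{equation}
So far only $\alpha\le1/200$ has been used. Finally,~\eqref{eq:growth} gives
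\[
768(\alpha/m)^2\En\le768\epsilon^2(a^2+\Gamma)\le\tfrac1{50}(a^2+\Gamma).
\]
Thus $PV\le V-\frac\alpha4(a^2-4\Gamma)$, which is~\eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:risk} and~\ref{cor:variance}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $r_i=\nabla\Phi^*(f_\theta(x_i))-y_i$. As in~\cite{Qi26}, the chain rule gives $\|\nabla\R_i\|^2=r_i^\top A_{x_i}r_i$. So $\En\ge\lambda\R^\circ$, which proves the first claim.

Under the second hypothesis, $\En\ge\mu\R\ge\frac45\mu V$ at the iterates. If $\R(\theta_0)=0$, the iterates do not move. Otherwise $\mu\le2$, because $\En\le2\R$. By~\eqref{eq:drift},
\[
\E\,V(\theta_{k+1})\le\Bigl(1-\frac{\alpha\mu}{5n}\Bigr)\E\,V(\theta_k)+\frac{C\alpha}4\E\,\Gamma(\theta_k).
\]
Iterate this inequality and use $\R\le V\le\frac54\R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
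Insert $\En\le a^2+\sigma^2$ into~\eqref{eq:squared}. Since $768\alpha^2\le\frac1{50}$,
\[
PV\le V-\tfrac\alpha4a^2+\tfrac34\alpha\Gp+768\alpha(\alpha\sigma/m)^2 .
\]
Sum along the iterates and divide by $\alpha T/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
We first treat the learning rate $\alpha_0=32m/\sqrt n$, assuming $\alpha_0\le1/200$, and rescale at the end. All constants called absolute are independent of $n$ and $m$.

\smallskip\noindent\textbf{Step 1: the model.}
Write $\theta=(v,w)\in\mathbb R^n\times\mathbb R$. For $v\ne0$ put
\[
r=\|v\|,\qquad \hat v=v/r,\qquad u=v/r^2,\qquad S=n^{-1/2}\sum_iu_i .
\]
Then $|S|\le\|u\|=1/r$. The Jacobian of $v\mapsto u$ is $r^{-2}(\mathrm{Id}-2\hat v\hat v^\top)$, a positive multiple of an orthogonal matrix. Let $u_+,u_-\ge0$ be the entrywise positive and negative parts of $u$, and define
\[
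\Psi(u)=\tfrac12(\|u_+\|-2)_+^2-\tfrac12(\|u_-\|-2)_+^2-\tfrac12\bigl(\tfrac1{64}-S\bigr)_+^2 .
\]
Each of the three squares is the squared distance to a closed convex set, so $\nabla\Psi$ is $3$-Lipschitz. Each of the three signed terms has an entrywise non-negative gradient. Hence $\nabla\Psi\ge0$ entrywise, and $\|\nabla\Psi\|$ is at least the gradient norm of any one term. In particular,
\begin{equation}\label{eq:Psi}
\|\nabla\Psi(u)\|\ge\tfrac1{128}\qquad\text{if }\|u\|\le\tfrac1{128}\text{ or }\|u\|\ge5 .
\end{equation}
In the first case use the third term. In the second, $\max\{\|u_+\|,\|u_-\|\}\ge5/\sqrt2>3$.

Fix smooth cutoffs $\chi_1,\chi_2$, which are functions of $\|u\|$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $[\frac1{128},5]$ and vanish outside $[\frac1{256},6]$. Let $\chi_2$ equal $1$ on $[\frac1{256},6]$ and vanish outside $[\frac1{512},7]$. Fix a smooth compactly supported $\zeta$ with $\zeta(w)=w$ on $[-1,1]$. For an absolute constant $K$ chosen below, the output on sample $i$ is
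\[
f_\theta(x_i)=\phi_i(\theta)=3+w-\chi_1\,\bigl(u_i+\zeta(w)\bigr)-K\chi_2\,\Psi(u),
\]
with $\phi_i=3+w$ at $v=0$. The last two terms are supported on $\frac17\le r\le512$. On this set the inversion and the cutoffs have first and second derivatives whose operator norms are bounded by absolute constants, and $\Psi$ and $\nabla\Psi$ are likewise bounded. So $\nabla\phi_i$ is bounded and Lipschitz, with absolute constants.

Take $y_i=0$, and $\Phi(p)=p^2/2$ on $[0,1]$ with $\Phi=+\infty$ elsewhere. Then $\R_i=\Phi^*(\phi_i)$, where $(\Phi^*)'(t)=\min\{1,t_+\}$. We have $\Phi^*(t)=0$ for $t\le0$ and $\Phi^*(t)=t-\frac12$ for $t\ge1$. Thus $\R_i\ge0$, and $\nabla\R_i$ is $L_0$-Lipschitz for an absolute constant $L_0$. All losses vanish at $(v,w)=(0,-3)$.

\smallskip\noindent\textbf{Step 2: correlation and conditioning.}
The derivative $\partial_w\phi_i$ does not depend on $i$. For $v\neq0$,
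\[
\ip{\nabla\phi_i}{\nabla\phi_j}=\|u\|^4\ip{\nabla_u\phi_i}{\nabla_u\phi_j}+(\partial_w\phi_i)^2 .
\]
Let $\mathbf e_i$ be the standard basis vectors. There are three regions.
\begin{itemize}
\item If $\frac1{128}\le\|u\|\le5$, then $-\nabla_u\phi_i=\mathbf e_i+K\nabla\Psi$. These vectors are entrywise non-negative and have norm at least $1$.
\item On the rest of $\frac1{256}\le\|u\|\le6$, we have $-\nabla_u\phi_i=K\nabla\Psi+h_i$, where $h_i=\chi_1\mathbf e_i+(u_i+\zeta)\nabla_u\chi_1$. Here $\|h_i\|\le K_0$ for an absolute $K_0\ge1$ that does not depend on $K$. Choose $K=384K_0$. By~\eqref{eq:Psi}, $X=\|K\nabla\Psi\|\ge3K_0$. The vectors then have norm at least $1$, and their inner products are at least $X^2-2XK_0-K_0^2>0$.
\item Everywhere else, including $v=0$, all $\nabla\phi_i$ coincide and $\partial_w\phi_i=1$.
\end{itemize}
So $\ip{\nabla\phi_i}{\nabla\phi_j}\ge0$ and $A_{x_i}=\|\nabla\phi_i\|^2\ge256^{-4}$ everywhere. Since $0\le(\Phi^*)'\le1$, the products $\ip{\nabla\R_i}{\nabla\R_j}$ are non-negative and bounded by an absolute constant.

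\smallskip\noindent\textbf{Step 3: the trap.}
Define
\[
\mathcal T=\{w=0,\ \|u\|\le1,\ S\ge\tfrac1{32}\},\qquad
\mathcal U=\{|w|<1,\ \|u\|<2,\ S>\tfrac1{64}\}.
\]
On the open set $\mathcal U$ we have $\phi_i=3-u_i>1$ and $\R_i=\frac52-u_i$. The sample gradients there are pairwise orthogonal, with norm $r^{-2}$. On $\mathcal T$ we have $1\le r\le32$, so
\begin{equation}\label{eq:trap}
\En=r^{-4}\ge2^{-20},\qquad \R=\tfrac52-S/\sqrt n\in[2,\tfrac52].
\end{equation}
For $\theta\in\mathcal T$, the ball $\N(\theta)$ has radius at most $3\alpha_0$. If $(v',w')$ lies in it, the corresponding $u'$ satisfies
\[
\|u'-u\|=\frac{\|v'-v\|}{\|v'\|\,\|v\|}\le\frac{3\alpha_0}{1-3\alpha_0}<\frac1{64}.
\]
Hence $\N(\theta)\subset\mathcal U$.

Let $\mathbf e_B=\frac1m\sum_{i\in B}\mathbf e_i$. One step from $\mathcal T$ keeps $w=0$ and moves $v$ to
\[
v^+=cv+\alpha_0r^{-2}\mathbf e_B,\qquad c=1-2\alpha_0r^{-3}\ip{\hat v}{\mathbf e_B}>0 .
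\]
Put $c'=\alpha_0^2/(mr^6)$. Using $\|\mathbf e_B\|^2=1/m$ and $\alpha_0=32m/\sqrt n$, we find
\begin{equation}\label{eq:dyn}
\|v^+\|^2=r^2(c+c'),\qquad
S^+=\frac{cS+\alpha_0r^{-4}/\sqrt n}{c+c'}=\frac{cS+c'r^2/32}{c+c'}\ge\frac1{32}.
\end{equation}
Start at $w=0$ and $v=2n^{-1/2}(1,\dots,1)$, where $r=2$ and $S=\frac12$. By~\eqref{eq:dyn}, the iterates stay in $\mathcal T$ before the time $\tau=\min\{k:r_k<1\}$.

\smallskip\noindent\textbf{Step 4: the exit time.}
Let $\lambda=m/(2\alpha_0)=\sqrt n/64$. For a step from $\mathcal T$, equation~\eqref{eq:dyn} gives
\[
\E\,e^{-\lambda\|v^+\|^2}=\exp\Bigl(-\lambda r^2-\frac{\alpha_0}{2r^4}\Bigr)\,\E\prod_{i\in B}e^{\hat v_i/r}.
\]
Maclaurin's inequality~\cite[Theorem 52]{HLP} states that $\E\prod_{i\in B}t_i\le(\frac1n\sum_it_i)^m$ for positive numbers $t_i$. Also $e^y\le1+y+y^2$ for $|y|\le1$. Therefore
\[
\E\prod_{i\in B}e^{\hat v_i/r}\le\Bigl(1+\frac1{r\sqrt n}+\frac1{r^2n}\Bigr)^m\le\exp\Bigl(\frac{2m}{r\sqrt n}\Bigr)=\exp\Bigl(\frac{\alpha_0}{16r}\Bigr).
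\]
Thus $\E\,e^{-\lambda\|v^+\|^2}$ is at most $e^{-\lambda r^2}$ if $r\le2$, and at most $2e^{-4\lambda}$ if $r\ge2$. The process $Z_k=\exp(-\lambda r_{k\wedge\tau}^2)$ therefore satisfies $Z_0=e^{-4\lambda}$ and $\E Z_{k+1}\le\E Z_k+2e^{-4\lambda}$. On the event $\tau\le T$ we have $Z_T\ge e^{-\lambda}$. For $T=\lfloor e^{2\lambda}\rfloor$, Markov's inequality gives
\[
\Pr(\tau\le T)\le(1+2T)e^{-3\lambda}\le3e^{-\sqrt n/64}.
\]
Outside this event,~\eqref{eq:trap} and the inclusion $\N(\theta_k)\subset\mathcal U$ hold for all $k\le e^{\sqrt n/32}$.

\smallskip\noindent\textbf{Step 5: rescaling.}
Let $C_0=\max\{32L_0,12800\}$. The hypothesis $C_0m/\sqrt n\le\alpha L\le2$ gives $\alpha_0\le1/200$ and $\alpha_0L_0/\alpha\le L$. Replace $\phi_i(\theta)$ by $\phi_i(\sqrt{\alpha_0/\alpha}\,\theta)$ and rescale $\theta_0$ accordingly. SGD with learning rate $\alpha$ on the new model is a rescaled copy of the process above, and the balls $\N$ correspond. Losses are unchanged. The smoothness constant, the structure matrices and all inner products of gradients are multiplied by $\alpha_0/\alpha=32\rho$. Both claims follow.
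\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{app:rate}

\begin{proof}
Choose $\gamma>0$ with $\frac{\gamma^2}2(1/L+4\alpha T/n)=R_0$. On $\mathbb R^n$ let
\[
\R_i(\theta)=\max_{0\le p\le\gamma}\Bigl(p\,\theta^{(i)}-\frac{p^2}{2L}\Bigr),
\]
where $\theta^{(i)}$ is the $i$-th coordinate. These are non-negative Fenchel--Young losses with $L$-Lipschitz, pairwise orthogonal gradients. Start every coordinate at $\gamma/L+2\alpha\gamma T/n$, so that $\R(\theta_0)=R_0$.

A coordinate never increases. In each step it is selected with probability $m/n$, and then decreases by at most $\alpha\gamma/m$. Its expected decrease in $T$ steps is thus at most $\alpha\gamma T/n$. By Markov's inequality, with probability at least $1/2$ it stays at least $\gamma/L$ up to time $T$, and then $\|\nabla\R_i\|=\gamma$. Hence $\E\,\En(\theta_k)\ge\gamma^2/2$ for all $k\le T$.
\end{proof}

\end{document}
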